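# Debiased Machine Learning with One Learner per Modality: The Exact Price of Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multimodal data are usually analyzed with a different learning algorithm for each modality, whereas the theory of debiased machine learning presumes a learner that handles all covariates at once. We determine what can be inferred about a primary modality when the learners are separate black boxes. Let $\epsilon$ be the accuracy of each learner on its own, and let $\kappa$ be the nonlinear variance inflation factor between the modalities. We show that the minimax rate for a coefficient of the primary modality is $N^{-1/2}+\min(\kappa\epsilon^2,\epsilon)$, although a joint search over the same models attains $N^{-1/2}+\epsilon^2$ for every $\kappa$. The upper bound holds for bounded, possibly nonconvex models, uses polynomially many calls to the learners, and yields a normal confidence interval when $\kappa\epsilon^2=o(N^{-1/2})$. The lower bound requires no conjecture from complexity theory. It covers every way of combining the learners, even if they see all the data and exchange exponentially many bits, and it holds in examples whose efficient variance is bounded. We also find the minimax rates for the primary function and for the regression function.

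## 1 Introduction

A multimodal study records several kinds of measurements on the same subjects, for example a structural scan, a molecular scan and a genotype. Each kind has its own learning tools. A kernel method may suit the first, a neural network the second, and a sparse regression the third. The analyst can run each tool on any response, but can seldom optimize all of them together.

Dai and Li (2021) proposed an attractive framework for such studies. The outcome is the sum of a primary effect and auxiliary effects. The primary effect consists of an interpretable part and a model error, and all nuisance functions are left to machine learning. Their aim was root-$N$ inference on the interpretable part when the modalities are strongly correlated. As in Chernozhukov et al. (2018), the main assumption is that the nuisance estimators converge faster than $N^{-1/4}$. It is supported by known rates for the individual learning methods.

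Those rates, however, describe a learner working alone. With several correlated modalities, each learner also sees part of the signal that belongs to the others, and the signals can nearly cancel. The usual remedy is to refit the learners in turn on partial residuals. For nonconvex models this can fail with infinite data once the correlation exceeds one half. Two questions are therefore left open. Can good single-modality learners always be combined into a valid inference? If so, how good must they be?

In this article we answer both questions. We call a procedure *modular* if it reaches the model of each modality only through the corresponding learner. Let $\epsilon$ be the stochastic error of each learner, and let $\kappa$ measure the concurvity of the design. For two modalities with maximal correlation $\rho$, it equals $1/(1-\rho)$. For models with $e^K$ elements we have $\epsilon^2\asymp K/N$, and we prove the following rates.

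| Loss | Minimax rate of modular procedures | Attained by joint search |
|---|---|---|
| Error of the primary parameter | $N^{-1/2}+\min(\kappa\epsilon^2,\epsilon)$ | $N^{-1/2}+\epsilon^2$ |
| Squared error of the primary function | $\min(\kappa^2\epsilon^2,1)$ | $\min(\kappa\epsilon^2,1)$ |
| Squared error of the regression function | $\min(\kappa\epsilon^2,\epsilon)$ | $\epsilon^2$ |

Separate learners thus lose only a constant factor when $\kappa$ is bounded. In general, the $N^{-1/4}$ rule becomes $\epsilon\lesssim\kappa^{-1/2}N^{-1/4}$, which is necessary and sufficient for modular root-$N$ estimation with high-dimensional models. The obstruction is not an inflation of the efficient variance. It arises even in a partially linear model in which only the auxiliary modalities are strongly correlated. To our knowledge, this is the first unconditional gap between statistically optimal and oracle-efficient procedures in debiased machine learning.

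Our results differ from the existing theory of additive models. Backfitting is understood for linear smoothers (Buja et al., 1989; Mammen et al., 1999) and for convex criteria (Tseng, 2001). Wahl (2014) and van de Geer and Muro (2015) studied complex nuisance components, but analyzed a joint fit. Collina et al. (2025) gave protocols by which two parties with separate regression oracles make joint predictions. The nearest lower bound is that of Zhang et al. (2014), who showed under a complexity assumption that polynomial-time sparse regression must pay for a small restricted eigenvalue. The last two works concern prediction, not inference.

They also differ from the structure-agnostic theory initiated by Balakrishnan et al. (2023). Its sharpest results are due to Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026). In particular, Gu et al. (2026) obtained the rate $N^{-1/2}+\epsilon^2$ for a correctly specified outcome model with no treatment model. In these works a nuisance learner takes all the control variables as input, so correlation among them plays no role.

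Several of our tools are borrowed. The fitting step adapts the weak proximal update of Allen-Zhu et al. (2017) and Garber and Kaplan (2019). Its analysis uses a potential modeled on Q-aggregation (Dai et al., 2012). The weights follow Hirshberg and Wager (2021) and, most closely, the quadratically relaxed balance conditions of Gu et al. (2026). We compute them by an auditing loop like that of Hébert-Johnson et al. (2018). The lower bound joins random-sign mixtures (Robins et al., 2009) with rectangle and information arguments for set disjointness (Babai et al., 1986; Bar-Yossef et al., 2004). The new ingredient is a pair of components that the data reveal jointly but hide individually.

Section 2 sets up the model, and Section 3 describes the procedure. Section 4 states the upper and lower bounds. Section 5 makes comparisons with other methods, and Section 6 discusses the scope of the results. All proofs are in the Appendix.

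## 2 Model

Let $X_0$ be the primary modality, let $X_1,\ldots,X_M$ be the auxiliary modalities, and put $L=M+1$. We observe $N$ independent copies of
$$
Y=\mu+U,\qquad \mu=\sum_{m=0}^M f_m(X_m),\qquad \mathbb E[U\mid X_0,\ldots,X_M]=0. \tag{1}
$$
The components are determined only up to constants. We therefore write $\langle u,v\rangle=\operatorname{Cov}(u,v)$ and $\|u\|^2=\operatorname{Var}(u)$. On a sample of size $n$, the symbols $\langle u,v\rangle_n$ and $\|u\|_n^2$ denote the sample covariance and variance, with divisor $n$.

Following Dai and Li (2021), we decompose $f_0$ into its projection on a finite basis containing the constant, plus a model error. As in their construction, the law of $X_0$ is known. After rescaling, every coefficient other than the intercept has the form
$$
\theta_0=\langle\phi,f_0\rangle,\qquad \mathbb E\phi(X_0)=0,\qquad \|\phi\|=1,
$$
for a known function $\phi$. This is the primary parameter. We write $\phi_0=\phi$, and $\phi_m=0$ for $m\ge1$.

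We say that the design has *concurvity at most $\kappa$* if
$$
\sum_{m=0}^M\|u_m(X_m)\|^2\le\kappa\,\Big\|\sum_{m=0}^M u_m(X_m)\Big\|^2 \tag{2}
$$
for all square-integrable $u_m$. The best constant is the reciprocal of the smallest additive principal component variance of Donnell et al. (1994). We allow $\kappa=\infty$, which imposes no restriction.

## 3 Modular Debiased Machine Learning

### 3.1 Modularity

Each modality has a model $\mathcal F_m$, which is a class of functions of $X_m$ bounded by one. It need not be convex. Fix reference functions $f_m^*\in\mathcal F_m$, and let $\epsilon_{\rm app}=\sum_m\|f_m-f_m^*\|$ be the approximation error. The stochastic error $\epsilon\in(0,1/2]$ is specified in Section 4.

**Definition 1 (Learner).** A learner for modality $m$ receives values of $X_m$ and a response vector $y$. It returns some $h\in\mathcal F_m$ with $\|y-h\|_n^2\le\|y-f_m^*\|_n^2+\epsilon^2$.

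Least squares over $\mathcal F_m$ with a free intercept is a learner. Our procedure uses nothing else about the models. For the lower bound we admit far more general procedures.

**Definition 2 (Modular procedure).** There is one party for each modality, and only party $m$ knows $\mathcal F_m$. The whole sample, the law of $X_0$, the function $\phi$ and a source of randomness are public. The parties write bits on a public board. The public information and the board determine who writes next and when to stop. Each bit is an arbitrary function of these and of the writer's model. The output is a function of the public information and the final board. The procedure has *budget $B$* if it never writes more than $B$ bits.

There is no limit on computation. The definition covers backfitting, boosting, stacking and cross-fitting, with any adaptive choice of responses, weights and subsamples. A call to a learner costs only the bits needed to describe its answer.

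### 3.2 Iterative fitting and balancing procedure

The procedure has two tuning parameters, an amplification factor $\lambda\ge2$ and a tolerance $\beta>0$. The constant $A$ is the bound in the conditions of Section 4.

> **Algorithm 1.**
>
> 1. Split the sample into two parts of sizes $n_1\le n_2$. Start from any $\hat f_m\in\mathcal F_m$. Set $\tau=1/(2L\lambda)$.
>
> 2. *Fitting, on the first part.* Repeat $T=\lceil 8L\lambda\log(1/\epsilon)\rceil$ times. Compute $R=Y-\sum_m\hat f_m$. For every $m$, let $h_m$ be the answer of learner $m$ to the response $\hat f_m+\lambda R$. Then replace every $\hat f_m$ by $(1-\tau)\hat f_m+\tau h_m$.
>
> 3. *Balancing, on the second part,* with $n=n_2$. Start from
> $$\mathcal W=\Big\{w\in\mathbb R^{n}:\ \textstyle\sum_i w_i=0,\ \max_i|w_i|\le2A,\ \langle w,\phi\rangle_n\ge1/2\Big\}.$$
> In each round, let $w$ minimize $\|w\|_n$ over $\mathcal W$. For every $m$ and each sign $\varsigma=\pm1$, call learner $m$ on the response $\hat f_m+\varsigma\lambda(w-\phi_m)/4$, and let $D$ be its answer minus $\hat f_m$. If
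> $$\varsigma\langle w-\phi_m,D\rangle_n>2\big(\|D\|_n^2/\lambda+\beta\big), \tag{3}$$
> restrict $\mathcal W$ to those $w'$ with
> $$\varsigma\langle w'-\phi_m,D\rangle_n\le\|D\|_n^2/\lambda+\beta. \tag{4}$$
> Stop after a round that adds no constraint. If $\mathcal W$ is empty, stop with $w=0$.
>
> 4. Return $\hat\mu=\sum_m\hat f_m$ and $\hat\theta=\langle\phi,\hat f_0\rangle+\langle w,Y-\hat\mu\rangle_n$, computed on the second part.

Step 2 amplifies the residual before passing it to a learner, and then damps the answer. Amplification lets a learner detect its own component when another modality nearly cancels it. It also amplifies the noise, which is the source of the factor $\kappa$. Step 3 uses the same learners to search for directions in which the weights are unbalanced. No model for the dependence between modalities is fitted.

## 4 Statistical Inference

We use the following conditions, for a constant $A\ge1$.

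- **(C1)** Conditionally on the covariates, $\mathbb E U^2\ge1/A$ and $\mathbb E e^{|U|}\le A$.
- **(C2)** Let $\mathcal H_m$ consist of the functions $h-f_m^*$ with $h\in\mathcal F_m$, centered to have mean zero. Whether the $\xi_i$ are independent random signs or the errors $U_i$,
$$\mathbb E\sup_{u\in\mathcal H_m,\ \|u\|\le r}\Big|\frac1{n_1}\sum_{i=1}^{n_1}\xi_i\,u(X_{m,i})\Big|\le\epsilon r\qquad\text{for all } r\ge\epsilon \text{ and all } m.$$
- **(C3)** The design has concurvity at most $\kappa$.
- **(C4)** We have $|\phi|\le A$. There is a function $\alpha$ of the covariates with $|\alpha|\le A$, $\langle\alpha,\phi\rangle=1$, and $\langle\alpha-\phi_m,h\rangle=0$ for all $m$ and all $h\in\mathcal F_m\cup\{f_m\}$.

Condition (C2) is the usual critical radius condition for least squares (Bartlett et al., 2005), imposed on one model at a time. For models with at most $e^K$ elements, $K\ge1$, it holds with $\epsilon=C\sqrt{K/n_1}$. Condition (C4) is an overlap condition, and $\alpha$ need not be known or learnable. If the product of the marginal laws has a bounded density with respect to the joint law, we can take $\alpha$ to be $\phi$ times that density. Condition (C4) can also hold with $A$ fixed and $\kappa$ arbitrarily large, as it does in our lower bound.

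Throughout, $C$ and $C_0$ depend only on $A$ and $M$, and suprema are assumed measurable.

### 4.1 Estimation of the primary function $f_0$

**Theorem 1.** *Suppose (C1) to (C3) hold, and let $\lambda\ge\min(2\kappa,1/\epsilon)$. For every $t\ge1$, with probability at least $1-1/t$,*
$$
\|\hat\mu-\mu\|^2+\frac1\lambda\sum_{m=0}^M\|\hat f_m-f_m\|^2\le Ct^2\big(\lambda\epsilon^2+\epsilon_{\rm app}^2\big).
$$

When $\kappa$ is bounded, $O(\log(1/\epsilon))$ calls therefore recover every component at the rate $\epsilon+\epsilon_{\rm app}$. This derives the kind of rate assumed by Dai and Li (2021) from properties of the separate learners.

### 4.2 Inference of the primary parameter $\theta_0$

In this subsection, sample quantities refer to the second part and $n=n_2$.

**Theorem 2.** *Suppose (C1) to (C4) hold. Let $\lambda\ge\min(2\kappa,1/\epsilon)$, $t\ge1$, and $\beta\ge C_0t^2(\lambda\epsilon^2+\epsilon_{\rm app}^2)$. Algorithm 1 makes at most $C\{\lambda\log(1/\epsilon)+\epsilon^{-2}\}$ calls. With probability at least $1-2/t-C/n$,*
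$$
\Big|\hat\theta-\theta_0-\frac1n\sum_{i=1}^n w_iU_i\Big|\le C(\beta+t\epsilon_{\rm app}),\qquad \frac1{2A}\le\|w\|_n\le\|\alpha\|_n .
$$

The weights do not depend on the responses of the second part, so the leading term is conditionally a sum of independent variables. Let $\hat U_i$ be the centered residuals of $Y-\hat\mu$, and put $\hat v=n^{-1}\sum_iw_i^2\hat U_i^2$.

**Corollary 1.** *Consider any sequence of laws and models satisfying (C1) to (C4), with $A$ and $M$ fixed. Suppose $\lambda\ge\min(2\kappa,1/\epsilon)$ and $\lambda\epsilon^2+\epsilon_{\rm app}=o(n^{-1/2})$. Choose $\beta=o(n^{-1/2})$ with $\beta/(\lambda\epsilon^2+\epsilon_{\rm app}^2)\to\infty$. Then*
$$
\sqrt{n/\hat v}\,(\hat\theta-\theta_0)\overset{d}{\to}\mathcal N(0,1).
$$
*If the errors have constant conditional variance $\sigma^2$, then $\hat v\le\sigma^2\|\alpha\|^2+o_p(1)$.*

We add two remarks. First, $\kappa$ need not be known. A choice of $\lambda$ slightly smaller in order than $1/(\epsilon^2\sqrt N)$ is valid for all designs with $\kappa\le\lambda/2$.

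Second, suppose that $\alpha$ is additive with $\mathbb E[\alpha\mid X_m]=\phi_m$, and that the errors are $\mathcal N(0,\sigma^2)$. Then $\sigma^2\|\alpha\|^2$ is the Cramér–Rao bound along the additive submodel $\mu+c\alpha$. If $\epsilon^2\asymp K/n_1$, $\epsilon_{\rm app}=0$ and $\kappa K=o(\sqrt N)$, we can take $n_1=o(N)$. The resulting interval is asymptotically no longer than the efficient one for the unrestricted additive model.

### 4.3 Optimality among modular procedures

An *instance* consists of models $\mathcal F_0,\ldots,\mathcal F_M$ and a law satisfying (1). Let $\mathcal P(K,\kappa)$ be the set of instances in which $|\mathcal F_m|\le e^K$ and $f_m\in\mathcal F_m$ for all $m$, and in which (C1), (C3) and (C4) hold with $A=6$. We consider two settings.

- **(I)** There is one auxiliary modality, and $U$ is standard normal and independent of the covariates.
- **(II)** There are two auxiliary modalities, and $X_0$ and $Y$ are binary. The primary effect is linear with no model error, and $\mathcal F_0$ is public.

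**Theorem 3.** *Let $0<\delta<1$, $20/\delta\le K\le N$ and $2\le\kappa\le\infty$, and put $\epsilon_0=\sqrt{\delta K/N}$. In each of the settings (I) and (II), there are finite covariate spaces with uniform marginal laws on which every modular procedure with budget $B\le e^{(1-\delta)K}$ satisfies*
$$
\sup_{\mathcal P(K,\kappa)}\mathbb P\Big\{|\hat\theta-\theta_0|\ge\tfrac1{50}\min(\kappa\epsilon_0^2,\epsilon_0)\Big\}\ge0.45 .
$$
*In setting (I), the same conclusion holds for each of the events*
$$
\|\hat\mu-\mu\|^2\ge\tfrac1{50}\min(\kappa\epsilon_0^2,\epsilon_0)\qquad\text{and}\qquad\|\hat f_0-f_0\|^2\ge\tfrac1{200}\min(\kappa^2\epsilon_0^2,1).
$$

The exponent in the budget is sharp when $K\gg\log N$. Every function in the hard models is a table of $O(N^{5/2})$ signs, so $O(N^{5/2}e^K)$ bits suffice to publish the models in full. By considering midpoints, we also see that a modular interval with 90% coverage must, in some instance, have length at least $\min(\kappa\epsilon_0^2,\epsilon_0)/25$ with probability at least $0.35$.

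To combine the bounds, define the minimax rate of a loss as the smallest level that some procedure meets with probability at least $0.8$ in every instance.

**Corollary 2.** *Fix $M\ge1$. Let $N$ be large, $10\log N\le K\le N$, and $2\le\kappa\le\infty$. Restrict $\mathcal P(K,\kappa)$ to models whose members have descriptions of at most $N^3$ bits in a public code. For every budget $N^5\le B\le e^{K/2}$, the modular minimax rates of $|\hat\theta-\theta_0|$, $\|\hat f_0-f_0\|^2$ and $\|\hat\mu-\mu\|^2$ are, up to constants,*
$$
\frac1{\sqrt N}+\min\Big(\frac{\kappa K}N,\sqrt{\frac KN}\Big),\qquad\min\Big(\frac{\kappa^2K}N,1\Big),\qquad\min\Big(\frac{\kappa K}N,\sqrt{\frac KN}\Big).
$$
*Algorithm 1 attains all three. In particular, modular root-$N$ estimation of $\theta_0$ is possible if and only if $\kappa K=O(\sqrt N)$.*

## 5 Comparison with Alternative Methods

### 5.1 Ordinary backfitting

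Let $a(X_0)$ and $b(X_1)$ be mean-zero signs with correlation $\rho$. Take $\mathcal F_0=\{0,a\}$, $\mathcal F_1=\{0,-b\}$ and $\mu=a-b$. The zero fit has squared error $2(1-\rho)$, and changing one component gives squared error $1$. If $\rho>1/2$, both least squares learners return zero in the population. Backfitting from zero then never moves, and neither does boosting on the residual. Theorem 1 applies to this example for every $\rho$.

### 5.2 Joint regression

The next result shows that the price in Theorem 3 is due to modularity alone. Its last bound applies the balancing idea of Gu et al. (2026) to the combined model.

**Proposition 1.** *Let $1\le K\le N$. There is a procedure with full access to the models which, for large $N$ and in every instance of $\mathcal P(K,\kappa)$, satisfies with probability at least $0.9$*
$$
\|\hat\mu-\mu\|^2\le C\frac KN,\qquad\|\hat f_0-f_0\|^2\le C\min\Big(\frac{\kappa K}N,1\Big),\qquad|\hat\theta-\theta_0|\le C\Big(\frac1{\sqrt N}+\frac KN\Big).
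$$

For example, take $K=N^{1/4}$ and $\kappa=N^{3/8}$. Each learner alone converges at the rate $N^{-3/8}$, well within the $N^{-1/4}$ rule. Joint search estimates $\theta_0$ at the root-$N$ rate and $f_0$ consistently. A modular procedure with budget $\exp(N^{1/4}/2)$ cannot estimate $f_0$ consistently over these instances, and its error for $\theta_0$ remains of order $N^{-3/8}$. Debiasing then gives no improvement over the rate of the learners.

### 5.3 Double/debiased machine learning

Double machine learning also fits the dependence between the primary and auxiliary variables. Doing so with modality-specific learners does not evade Theorem 3. In the hard instances $\alpha$ is additive, and each party can construct from its own model a class of at most $2e^K$ functions containing its component of $\alpha$. Learners for these classes are already allowed by Definition 2.

The score of Dai and Li (2021) weights the residual by $\phi(X_0)-\mathbb E[\phi(X_0)\mid Z]$, where $Z$ collects the auxiliary modalities. Consider a perturbation $d(X_0)$ of the model error that is orthogonal to the basis. Up to sign, the derivative of the expected score is $\mathbb E\{d(X_0)\,\mathbb E[\phi(X_0)\mid Z]\}$, which need not vanish. For this reason Algorithm 1 balances the primary model as well as the auxiliary ones, and our proofs do not use their asymptotic expansion.

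## 6 Discussion

**(A) What separate learners can do.** They suffice for valid inference in the presence of model error and correlated modalities. No convexity, joint optimization or model for the dependence is needed. The requirement on the stochastic error is $\kappa\epsilon^2=o(N^{-1/2})$. When $\kappa$ grows, this is weaker than asking the fitted components to converge faster than $N^{-1/4}$, since their minimax error is of order $\kappa\epsilon$.

**(B) What they cannot do.** Beyond that threshold, no general scheme for combining learners restores the root-$N$ rate unless it nearly enumerates a model. Setting (II) shows that correlation among control variables, which is harmless for a joint fit, is enough to cause this failure. Any improvement must use the internal structure of the learners.

The lower bound is a worst-case statement over nonconvex models, and does not assert hardness for a particular pair of learning algorithms. We have not optimized the dependence on $M$ or on the approximation error, for which Gu (2026) obtains a product bound in the single-learner setting. We give rates for $f_0$, but not a confidence band.

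## A Proofs

### A.1 Two preliminary lemmas

At every stage of the fitting step, $\hat f_m$ is the mean of a finitely supported probability measure $\pi_m$ on $\mathcal F_m$. An update multiplies $\pi_m$ by $1-\tau$ and adds mass $\tau$ at $h_m$. Define
$$
E_m=f_m^*-\hat f_m,\qquad E=\sum_mE_m,\qquad e=\mu-\sum_mf_m^*,\qquad Q=\sum_m\int\|h-f_m^*\|^2\,d\pi_m(h).
$$
Let $Q_n$ be the sample version of $Q$. Jensen's inequality gives $\sum_m\|E_m\|^2\le Q$ and $\sum_m\|E_m\|_n^2\le Q_n$. With $R^*=U+e$ we have $R=R^*+E$. The potential is
$$
\Psi=\|R\|_n^2-\|R^*\|_n^2+\frac{Q_n}{4\lambda}.
$$

**Lemma 1.** *One fitting update changes $\Psi$ to a value*
$$
\Psi^+\le(1-\tau)\Psi+\tau\Big\{\frac3{2\lambda}\sum_m\|E_m\|_n^2-\|E\|_n^2+\frac{L\epsilon^2}\lambda\Big\}.
$$

*Proof.* Put $D_m=h_m-\hat f_m$. Definition 1 says that $\|\lambda R-D_m\|_n^2\le\|\lambda R-E_m\|_n^2+\epsilon^2$, or equivalently
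$$
-2\langle R,D_m\rangle_n\le-2\langle R,E_m\rangle_n+\big(\|E_m\|_n^2-\|D_m\|_n^2+\epsilon^2\big)/\lambda .
$$
The new residual is $R^+=R-\tau\sum_mD_m$. Since $\|\sum_mD_m\|_n^2\le L\sum_m\|D_m\|_n^2$ and $\tau L=1/(2\lambda)$,
$$
\|R^+\|_n^2\le\|R\|_n^2+\tau\Big\{-2\langle R,E\rangle_n+\frac1\lambda\sum_m\|E_m\|_n^2-\frac1{2\lambda}\sum_m\|D_m\|_n^2+\frac{L\epsilon^2}\lambda\Big\}.
$$
Here $-2\langle R,E\rangle_n=\|R^*\|_n^2-\|R\|_n^2-\|E\|_n^2$. Moreover $h_m-f_m^*=D_m-E_m$, so
$$
Q_n^+\le(1-\tau)Q_n+2\tau\sum_m\big(\|D_m\|_n^2+\|E_m\|_n^2\big).
$$
Divide the last inequality by $4\lambda$ and add it to the bound on $\|R^+\|_n^2$. The terms in $D_m$ cancel, and the lemma follows. ∎

**Lemma 2.** *Suppose (C1) and (C2) hold. Let $n\ge n_1$, $0<\gamma\le1/8$ and $t\ge1$. With probability at least $1-1/(2t)$, all $u,v\in\bigcup_m\mathcal H_m$ satisfy*
$$
\begin{aligned}
|\langle u,v\rangle_n-\langle u,v\rangle|&\le\gamma(\|u\|^2+\|v\|^2)+Ct^2\epsilon^2/\gamma,\\
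|\langle\psi,u\rangle_n-\langle\psi,u\rangle|&\le\gamma\|u\|^2+Ct^2\epsilon^2/\gamma .
\end{aligned}\tag{5}
$$
*Here $\psi=U$, and under (C4) also $\psi=\phi$ and $\psi=\alpha$.*

*Proof.* An average of $n$ terms is the mean of its subsample averages of size $n_1$. By Jensen's inequality, (C2) therefore holds at sample size $n$. Let $\Delta(r)$ be the supremum of the left sides of (5) over $\|u\|,\|v\|\le r$. We claim that $\mathbb E\Delta(r)\le C_1\epsilon r$ for $r\ge\epsilon$, with a constant $C_1\ge1$.

Write $P_n$ for the sample mean. The functions $u,v$ are centered and bounded by $4$. Thus
$$
\begin{aligned}
|\langle u,v\rangle_n-\langle u,v\rangle|&\le|(P_n-\mathbb E)uv|+4|P_nu|,\\
|\langle\psi,u\rangle_n-\langle\psi,u\rangle|&\le|(P_n-\mathbb E)\psi u|+|P_n\psi|\,|P_nu|.
\end{aligned}
$$
Symmetrization and (C2) give $\mathbb E\sup|P_nu|\le2\epsilon r$. The conditional mean of $|P_n\psi|$ given the covariates is at most $A$. The term $(P_n-\mathbb E)Uu=P_nUu$ is covered directly by (C2).

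For the remaining terms we symmetrize and use the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). It states that applying $c$-Lipschitz maps that vanish at zero to the coordinates multiplies the expected absolute supremum of a Rademacher sum by at most $2c$. We apply it to multiplication by $\phi$ or $\alpha$, and to the squares in $4uv=(u+v)^2-(u-v)^2$. The claim follows.

Set $r_0=16C_1t\epsilon/\gamma$ and $r_j=2^jr_0$. By Markov's inequality,
$$
\sum_{j\ge0}\mathbb P\{\Delta(r_j)>\gamma r_j^2/4\}\le\frac{8C_1\epsilon}{\gamma r_0}=\frac1{2t}.
$$
Outside these events, given $u$ and $v$, take the least $j$ with $r_j\ge\max(\|u\|,\|v\|)$. Then $r_j^2/4\le\max(\|u\|^2,\|v\|^2,r_0^2/4)$. This gives the first line of (5), and taking $v=u$ gives the second. ∎

### A.2 Proof of Theorem 1

Set $\gamma=1/\{32(2L+3)\lambda\}$. By Lemma 2 and Markov's inequality, (5) and the bound $\|e\|_n^2\le2t\epsilon_{\rm app}^2$ hold together on the first part with probability at least $1-1/t$. We work on this event. Let $\beta_t=Ct^2(\lambda\epsilon^2+\epsilon_{\rm app}^2)$, with $C\ge1$ large enough that $\beta_t$ dominates both $\|e\|_n^2$ and the last terms in (5).

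**Step 1: Passing to mixtures.** The expressions inside the absolute values in (5) are linear in $u$ and in $v$. Integrating against $\pi_l\otimes\pi_m$ or $\pi_m$, and summing, gives at every iteration
$$
\begin{aligned}
\big|\|E\|_n^2-\|E\|^2\big|&\le2L\gamma Q+L^2\beta_t, & |\langle U,E\rangle_n|&\le\gamma Q+L\beta_t,\\
\textstyle\sum_m\big(\|E_m\|_n^2-\|E_m\|^2\big)&\le2\gamma Q+L\beta_t, & |Q_n-Q|&\le2\gamma Q+L\beta_t .
\end{aligned}\tag{6}
$$
These bounds do not involve the complexity of the convex hulls of the models.

**Step 2: Bounding the potential from below.** We have
$$
\Psi=\|E\|_n^2+2\langle U,E\rangle_n+2\langle e,E\rangle_n+\frac{Q_n}{4\lambda},
$$
and $2\langle e,E\rangle_n\ge-\|E\|_n^2/2-2\beta_t$. By (6),
$$
\Psi\ge\frac{\|E\|^2}2+\Big\{\frac1{8\lambda}-(L+2)\gamma\Big\}Q-C\beta_t\ge\frac{\|E\|^2}2+\frac Q{16\lambda}-C\beta_t . \tag{7}
$$

**Step 3: Contraction.** By (6), the expression in braces in Lemma 1 is at most
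$$
\Big[\frac3{2\lambda}\sum_m\|E_m\|^2-\|E\|^2\Big]+(2L+3)\gamma Q+C\beta_t .
$$
If $\lambda\ge2\kappa$, the square bracket is nonpositive by (2). If $\lambda\ge1/\epsilon$, it is at most $6L/\lambda\le6L\lambda\epsilon^2$, because $\|E_m\|\le2$. Also $(2L+3)\gamma Q=Q/(32\lambda)\le\Psi/2+C\beta_t$ by (7). In both cases,
$$
\Psi^+\le(1-\tau/2)\Psi+C\tau\beta_t .
$$
Initially $\Psi\le C(1+\beta_t)$, by boundedness and (6). Since $(1-\tau/2)^T\le\epsilon^2$, the final value of $\Psi$ is at most $C\beta_t$. Now (7) yields
$$
\|E\|^2+Q/\lambda\le C\beta_t . \tag{8}
$$
Finally, $\|\hat\mu-\mu\|^2\le2\|E\|^2+2\epsilon_{\rm app}^2$ and $\sum_m\|\hat f_m-f_m\|^2\le2Q+2\epsilon_{\rm app}^2$. Theorem 1 follows. ∎

### A.3 Proof of Theorem 2

**Step 1: Counting the calls.** Suppose (3) occurs for $w$, and let $w'$ be the next minimizer. Subtracting (4) from (3) gives
$$
\varsigma\langle w-w',D\rangle_n>\|D\|_n^2/\lambda+\beta\ge2\sqrt{\beta/\lambda}\,\|D\|_n .
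$$
Hence $\|w-w'\|_n^2\ge4\beta/\lambda$. The vector $w$ has least norm in a convex set containing $w'$, so $\|w'\|_n^2\ge\|w\|_n^2+\|w-w'\|_n^2$. Squared norms in $\mathcal W$ are at most $4A^2$. There are thus at most $1+A^2\lambda/\beta\le C\epsilon^{-2}$ rounds, each with $2L$ calls. The fitting step makes $LT$ calls.

**Step 2: Feasibility.** With probability at least $1-2/t-C/n$, inequality (8) holds, and the second part satisfies (5), $\|e\|_n^2\le2t\epsilon_{\rm app}^2$ and $\langle\alpha,\phi\rangle_n\ge1/2$. The last of these follows from Chebyshev's inequality. On this event (6) holds for the second part too.

Take any $h\in\mathcal F_m$, and write $D=h-\hat f_m=u+E_m$ with $u=h-f_m^*$. By (C4), $\alpha-\phi_m$ is uncorrelated with both terms. Therefore (5) gives
$$
|\langle\alpha-\phi_m,D\rangle_n|\le2\gamma\|u\|^2+2\gamma Q+4\beta_t .
$$
By (5) and (6),
$$
\|u\|^2\le2\|u\|_n^2+2\beta_t\le4\|D\|_n^2+4Q_n+2\beta_t\le4\|D\|_n^2+8Q+C\beta_t .
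$$
Together with (8), this shows that for large enough $C_0$,
$$
|\langle\alpha-\phi_m,D\rangle_n|\le8\gamma\|D\|_n^2+C\beta_t\le\|D\|_n^2/\lambda+\beta .
$$
The centered vector of values of $\alpha$ thus satisfies every possible constraint (4), and it belongs to the initial set. Consequently $\mathcal W$ is never empty and $\|w\|_n\le\|\alpha\|_n$. The constraint $\langle w,\phi\rangle_n\ge1/2$ gives $\|w\|_n\ge1/(2A)$.

**Step 3: Balance at termination.** Put $\Gamma(D)=\varsigma\langle w-\phi_m,D\rangle_n-2\|D\|_n^2/\lambda$. For the response $y$ used in the balancing step, $\|y-\hat f_m-D\|_n^2$ equals $-\lambda\Gamma(D)/2$ plus a term free of $D$. By Definition 1, the returned $D$ satisfies $\Gamma(E_m)\le\Gamma(D)+2\epsilon^2/\lambda$. In the last round $\Gamma(D)\le2\beta$ for both signs and all $m$. Summing over $m$ and using (6) and (8),
$$
\sum_m|\langle w-\phi_m,E_m\rangle_n|\le2Q_n/\lambda+C\beta\le C\beta . \tag{9}
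$$

**Step 4: Expanding the estimator.** Since $Y-\hat\mu=U+e+E$,
$$
\begin{aligned}
\hat\theta-\theta_0=\langle w,U\rangle_n&+\sum_m\langle w-\phi_m,E_m\rangle_n+\big\{\langle\phi,E_0\rangle_n-\langle\phi,E_0\rangle\big\}\\
&+\langle w,e\rangle_n-\langle\phi,f_0-f_0^*\rangle .
\end{aligned}
$$
The first term is $n^{-1}\sum_iw_iU_i$, as the weights sum to zero. The second is bounded by (9). The third is at most $\gamma Q+\beta_t\le C\beta$ in absolute value. The last two are at most $Ct\epsilon_{\rm app}$ in absolute value, by the Cauchy–Schwarz inequality. Theorem 2 follows. ∎

### A.4 Proof of Corollary 1

Let $t\to\infty$ so slowly that Theorem 2 applies and $t\epsilon_{\rm app}=o(n^{-1/2})$. Condition on the first part, the covariates of the second part, and any randomness of the learners. The weights are then fixed, and the $U_i$ are independent and centered, with variances $\sigma_i^2\ge1/A$ and bounded fourth moments.

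With probability tending to one, $v=n^{-1}\sum_iw_i^2\sigma_i^2\ge1/(4A^3)$. Since $|w_i|\le2A$, the Berry–Esseen inequality shows that $(nv)^{-1/2}\sum_iw_iU_i$ is asymptotically standard normal. Chebyshev's inequality gives $n^{-1}\sum_iw_i^2U_i^2=v+o_p(1)$. By (6) and (8),
$$
\Big|\hat v^{1/2}-\Big(\frac1n\sum_iw_i^2U_i^2\Big)^{1/2}\Big|\le2A\big(\|E+e\|_n+|P_nU|\big)=o_p(1).
$$
Slutsky's lemma gives the first assertion. If $\sigma_i^2=\sigma^2$, then $v=\sigma^2\|w\|_n^2\le\sigma^2\|\alpha\|^2+o_p(1)$, which gives the second. ∎

### A.5 Proof of Theorem 3

We begin with a lemma on communication. Let a hidden state and the data $\mathcal D$ have a joint law. The state determines two keys $a$ and $b$, which take finitely many values and have marginal laws $\nu_a$ and $\nu_b$.

In the *planted experiment*, one party holds a list of $J$ entries. It contains $a$ at a uniformly random position, and independent draws from $\nu_a$ elsewhere. A second party holds such a list for $b$. In the *decoy experiment*, both lists consist entirely of independent draws. All draws and positions are independent of the state and the data.

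**Lemma 3.** *Let $\mathcal E$ be an event determined by $\mathcal D$. Let $\ell_a$ and $\ell_b$ be the posterior densities of $a$ and $b$ with respect to $\nu_a$ and $\nu_b$. Suppose that*
$$
\mathbb E\Big[1_{\mathcal E}\int\ell_a^2\,d\nu_a\Big]\le W,\qquad\mathbb E\Big[1_{\mathcal E}\int\ell_b^2\,d\nu_b\Big]\le W .
$$
*For any procedure with budget $B$, the joint laws of the state, the public information and the board in the two experiments differ in total variation by at most $\mathbb P(\mathcal E^c)+2\sqrt{2BW/J}$.*

*Proof.* Fix the data and the public randomness. The pairs of lists that produce a given final board $z$ form a product set $\mathcal A_z\times\mathcal B_z$. Its decoy probability is $p_z=\nu_a^J(\mathcal A_z)\nu_b^J(\mathcal B_z)$. We need only consider boards with $p_z>0$, and there are at most $2^B$ of them.

Let $u_z$ be the density, with respect to $\nu_a$, of a uniformly chosen entry of a list drawn from $\nu_a^J(\cdot\mid\mathcal A_z)$. Define $v_z$ likewise. By Bayes' rule, the planted probability of $z$ given the state is $p_zu_z(a)v_z(b)$. The conditional total variation distance is therefore
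$$
\sum_zp_z\{1-u_z(a)v_z(b)\}_+\le\sum_zp_z\{1-u_z(a)\}_++\sum_zp_z\{1-v_z(b)\}_+ . \tag{10}
$$

The relative entropy of $\nu_a^J(\cdot\mid\mathcal A_z)$ from $\nu_a^J$ is $\log\{1/\nu_a^J(\mathcal A_z)\}\le\log(1/p_z)$. Relative entropy from a product measure is at least the sum of the marginal relative entropies. By convexity, it follows that
$$
\int u_z\log u_z\,d\nu_a\le J^{-1}\log(1/p_z).
$$
Denote the first sum on the right of (10) by $H(a)$. Jensen's inequality and the bound $(1-x)_+^2\le2(x\log x-x+1)$ give
$$
\int H^2\,d\nu_a\le\frac2J\sum_zp_z\log\frac1{p_z}\le\frac{2B}J .
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E[1_{\mathcal E}H(a)]=\mathbb E\Big[1_{\mathcal E}\int H\ell_a\,d\nu_a\Big]\le\sqrt{2BW/J}.
$$
The second sum in (10) is treated in the same way. On $\mathcal E^c$ we bound the distance by one. ∎

We now prove the theorem in five steps.

**Step 1: The hard instances.** Put
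$$
k=\lceil4/\epsilon_0\rceil,\qquad\omega=1/k,\qquad\eta=\max(2/\kappa,\epsilon_0),\qquad\varrho=\omega/\eta,\qquad G=100N^2 .
$$
Then $\epsilon_0/5\le\omega\le\epsilon_0/4$, $\eta\le1$ and $\varrho\le1/4$. Moreover,
$$
\varrho\ge\tfrac1{10}\min(\kappa\epsilon_0,1),\qquad\varrho\omega\ge\tfrac1{50}\min(\kappa\epsilon_0^2,\epsilon_0). \tag{11}
$$

The covariates are built from a sign $S$, two indices $I,I'\in\{1,\ldots,G\}$, and two positions $V,V'\in\{1,\ldots,2k\}$. We take $\phi=S$. The hidden state is $(s,a,b)$, where $s$ is a uniform sign and $a,b$ are sign-valued functions.

The function $b$ is uniform among the functions of $(I',V')$ that have average zero over $V'$ for each $I'$. It is independent of $(s,a)$. The function $a$ depends on the setting.

- In (I), $X_0=(S,I,V)$ and $X_1=(I',V')$. Given $s$, the function $a$ is uniform among the functions of $X_0$ with average $s\omega S$ over $V$ for each $(S,I)$.
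- In (II), $X_0=S$, $X_1=(I,V)$ and $X_2=(I',V')$. The function $a$ of $X_1$ has the same law as $b$, and is independent of $s$.

Given the state, an observation is generated as follows. Draw three signs $(S,\mathsf a,\mathsf b)$ with probabilities
$$
p_s(S,\mathsf a,\mathsf b)=\tfrac18\big\{1+(1-\eta)\mathsf a\mathsf b+s\omega S(\mathsf a\pm\mathsf b)\big\}, \tag{12}
$$
using the plus sign in (I) and the minus sign in (II). These probabilities are positive, as $\omega\le\eta/4$. Draw $I$ and $I'$ uniformly and independently. Then draw $V$ uniformly among the positions at which $a$ equals $\mathsf a$, and $V'$ uniformly among those at which $b$ equals $\mathsf b$. Since $\mathbb E[\mathsf a\mid S]=s\omega S$ and each of the three signs has mean zero, every modality has a uniform marginal law.

In (I), set $Y=\varrho a-\varrho b+U$ with $U$ standard normal. Then $f_0=\varrho a$ and $\theta_0=s\varrho\omega$.

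In (II), set $\theta_0=-2s\varrho\omega$, and let $Y\in\{-1,1\}$ have conditional mean $\mu=\theta_0S+\varrho a-\varrho b$. Here $|\mu|\le5/8$, and $\mathcal F_0=\{\pm2\varrho\omega S\}$ is public.

In both settings, the two private models consist of the entries of planted lists for $a$ and $b$, multiplied by $\varrho$ and $-\varrho$ respectively. The lists have length $J=\lfloor e^K\rfloor$.

**Step 2: Verifying the conditions.** Condition (C1) holds with $A=6$ for standard normal errors. It also holds in (II), where $|U|\le13/8$ and the conditional variance is at least $39/64$.

In (I), the joint density of the two modalities with respect to the product of their marginals is $1+c(X_0)b(X_1)$, where
$$
c=\mathbb E[b\mid X_0]=a\Big\{1-\frac\eta{1+s\omega Sa}\Big\}.
$$
The maximal correlation is thus $\rho=\|c\|$. Since $Sa$ is a sign with mean $s\omega$, and $\omega\le1/4$,
$$
\rho^2=1-2\eta+\frac{\eta^2}{1-\omega^2}\le(1-\eta/2)^2 .
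$$
The concurvity is therefore at most $2/\eta\le\kappa$. Next, $\mathbb E[S\mid X_1]=s\omega b$ and $\mathbb E[c\mid X_1]=\rho^2b$. It follows that
$$
\alpha=S-\frac{s\omega(b-c)}{1-\rho^2}
$$
satisfies $\mathbb E[\alpha\mid X_m]=\phi_m$ and $|\alpha|\le1+4\omega/\eta\le2$. This gives (C4).

In (II), a centered function of $X_1$ that is orthogonal to $a$ is uncorrelated with all functions of the other modalities. The same holds for $X_2$ and $b$. It therefore suffices to bound from below the smallest eigenvalue of the correlation matrix of $(S,a,b)$. The direction $a+b$ has eigenvalue $2-\eta$. On $S$ and $(a-b)/\sqrt2$, the matrix is
$$
\begin{pmatrix}1&\sqrt2s\omega\\ \sqrt2s\omega&\eta\end{pmatrix}.
$$
Its eigenvalues are at least $\eta/2$, because $(1-\eta/2)\eta/2\ge\eta/4\ge2\omega^2$. Again the concurvity is at most $2/\eta$. Finally, $\mathbb E[S\mid X_1,X_2]=s\varrho(a-b)$, and
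$$
\alpha=\frac{S-s\varrho(a-b)}{1-2\varrho\omega}
$$
satisfies $\mathbb E[\alpha\mid X_m]=\phi_m$ and $|\alpha|\le2$. Every realization of the state and the lists is thus an instance in $\mathcal P(K,\kappa)$.

**Step 3: One observation.** We claim that the law of $(S,Y)$ does not depend on the state, and that
$$
\mathbb E\big(\mathbb E_s[\mathsf a\mid S,Y]\big)^2\le5\omega^2,\qquad\mathbb E\big(\mathbb E_s[\mathsf b\mid S,Y]\big)^2\le5\omega^2 . \tag{13}
$$

In (I), put $e_\pm(y)=\exp(\pm2\varrho y-2\varrho^2)$. By (12), the density of $Y$ given $S$, relative to the standard normal law, is
$$
q=1-\frac\eta2+\frac\eta4(e_++e_-)\ge\frac12 .
$$
It is free of $s$ and $S$. The conditional means of $\mathsf a$ and $\mathsf b$ are $\{s\omega S\pm\eta(e_+-e_-)/4\}/q$. Under the standard normal law, $(e_+-e_-)^2$ has mean $4\sinh(4\varrho^2)$. Each expectation in (13) is therefore at most
$$
2\omega^2+\tfrac12\eta^2\sinh(4\varrho^2)\le2\omega^2+3\eta^2\varrho^2=5\omega^2 .
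$$

In (II), $\mathbb E[Y\mid S]=\theta_0S+2s\varrho\omega S=0$, so $(S,Y)$ is uniform. Furthermore,
$$
\mathbb E_s[\mathsf a\mid S,Y]=\mathbb E_s[\mathsf a\mid S]+Y\,\mathbb E_s[\mathsf a\mu\mid S]=s\omega S+\omega(1-2\varrho\omega)Y .
$$
The conditional mean of $\mathsf b$ is the negative of this. Hence (13) holds again.

**Step 4: The posterior.** Let $\mathcal E$ be the event that the $I_i$ are distinct and the $I_i'$ are distinct. It is independent of the state and of all the $(S_i,Y_i)$, and $\mathbb P(\mathcal E^c)\le N^2/G=0.01$.

Let $a_i$ and $b_i$ denote the values of $a$ and $b$ at observation $i$. Let $g_s(\mathsf a\mid S)$ be the fraction of positions at which $a$ equals $\mathsf a$. It is $(1+s\omega S\mathsf a)/2$ in (I) and $1/2$ in (II). By Step 3, the likelihood of the state is proportional to
$$
\Lambda=\prod_{i=1}^N\frac{\mathbb P_s(\mathsf a=a_i,\ \mathsf b=b_i\mid S_i,Y_i)}{g_s(a_i\mid S_i)/2}.
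$$
Fix data in $\mathcal E$. Under the prior given $s$, the $a_i$ and $b_i$ are all independent, with laws $g_s(\cdot\mid S_i)$ and uniform. They are also independent of the values of $a$ and $b$ at unobserved indices. Thus $\Lambda$ has prior mean one given $s$ and those values, and it is the posterior density with respect to the prior. This has two consequences.

First, given the data, $s$ and the values of $a$ and $b$ at unobserved indices retain their joint prior law.

Second, the posterior density of $(s,a)$ is $\prod_i\mathbb P_s(\mathsf a=a_i\mid S_i,Y_i)/g_s(a_i\mid S_i)$. Its prior second moment is the average over $s$ of
$$
\prod_{i=1}^N\Big\{1+\frac{\big(\mathbb E_s[\mathsf a\mid S_i,Y_i]-m_i\big)^2}{1-m_i^2}\Big\},
$$
where $m_i=s\omega S_i$ in (I) and $m_i=0$ in (II). In (I), $m_i=\mathbb E_s[\mathsf a\mid S_i]$, so subtracting it cannot increase the second moment in (13). In both settings, the factors are independent across observations and have expectation at most $1+6\omega^2$.

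The density $\ell_a$ is a conditional expectation of this posterior density, so its second moment is no larger. The same argument, with $m_i=0$, applies to $b$. Lemma 3 therefore holds with
$$
W=e^{6N\omega^2}\le e^{3\delta K/8}.
$$
Since $J\ge e^K/2$ and $\delta K\ge20$, the planted and decoy experiments differ in total variation by at most
$$
0.01+4e^{-5\delta K/16}\le0.02 . \tag{14}
$$

**Step 5: Symmetry in the decoy experiment.** Condition on data in $\mathcal E$, the public randomness and the decoy board. This fixes the estimates and leaves the posterior of Step 4 unchanged. Let $\Omega$ be the set of covariate values whose indices $I$ and $I'$ are both unobserved. Its probability under every state is $(1-N/G)^2\ge0.98$. Conditionally on $\Omega$, the three signs still have the law (12).

Consider the operation of negating $s$ together with the values of $a$ and $b$ on $\Omega$. By Step 4, it preserves their posterior law. Since $p_s(S,\mathsf a,\mathsf b)=p_{-s}(S,-\mathsf a,-\mathsf b)$, it also preserves the conditional law of the covariates on $\Omega$. It reverses the sign of $\theta_0$, and the signs of $\mu$ and $f_0$ on $\Omega$.

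Hence $|\hat\theta-\theta_0|\ge|\theta_0|\ge\varrho\omega$ with conditional probability at least $1/2$.

For the functions in setting (I), let $\|\cdot\|_\Omega$ denote the conditional standard deviation on $\Omega$. Then
$$
\|\hat\mu-\mu\|_\Omega+\|\hat\mu+\mu\|_\Omega\ge2\|\mu\|_\Omega,\qquad\|\mu\|_\Omega^2=2\eta\varrho^2=2\varrho\omega .
$$
By the law of total variance, $\|\cdot\|^2\ge0.98\|\cdot\|_\Omega^2$. Thus $\|\hat\mu-\mu\|^2\ge\varrho\omega$ with conditional probability at least $1/2$. In the same way, $\|f_0\|_\Omega=\varrho$ shows that $\|\hat f_0-f_0\|^2\ge\varrho^2/2$ with conditional probability at least $1/2$.

Each of these events has probability at least $0.495$ in the decoy experiment. By (14), each has probability greater than $0.45$ in the planted experiment. The latter probability is an average over instances in $\mathcal P(K,\kappa)$. Theorem 3 now follows from (11). ∎

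### A.6 Proof of Corollary 2

We first verify (C2) for finite models. For $u\in\mathcal H_m$ with $\|u\|\le r$, condition (C1) gives
$$
\mathbb E|\xi u|^j\le A\,j!\,4^{j-2}r^2,\qquad j\ge2,
$$
for both kinds of multipliers. Under this moment bound, Bernstein's maximal inequality (Boucheron et al., 2013, Theorem 2.10 and Corollary 2.6) bounds the expected maximum of $e^K$ absolute averages by $C(r\sqrt{K/n_1}+K/n_1)$. Hence (C2) holds with $\epsilon=C\sqrt{K/n_1}$.

Take $n_1=\lfloor N/2\rfloor$. If $\epsilon>1/2$, all three rates are of constant order and the zero estimates attain them. Otherwise apply Theorems 1 and 2 with least squares learners, $f_m^*=f_m$, $\lambda=\min(2\kappa,1/\epsilon)$, $t=40$ and $\beta=C_0t^2\lambda\epsilon^2$. The term $n^{-1}\sum_iw_iU_i$ has variance $O(1/N)$, so the three upper bounds follow. Every query is determined by public information and earlier answers. There are $O(N)$ calls, and their answers occupy $O(N^4)\le N^5$ bits.

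For the lower bounds, use setting (I) of Theorem 3 with $\delta=1/2$, and add constant modalities if $M>1$. Its functions are tables of at most $4kG=O(N^{5/2})$ signs, so they have descriptions of the required length.

It remains to obtain the term $N^{-1/2}$. Take $f_0=\pm S/(2\sqrt N)$, zero auxiliary effects and standard normal errors. Deciding the sign amounts to testing $\mathcal N(1/2,1)$ against $\mathcal N(-1/2,1)$. The average error probability of any such test exceeds $0.3$. ∎

### A.7 Proof of Proposition 1

Use the whole sample, so that $n=N$. Consider all tuples $(d_0,\ldots,d_M)$ with $d_m\in\mathcal F_m-\mathcal F_m$, and their sums $d=\sum_md_m$. There are at most $e^{2LK}$ tuples. As in A.6, the centered sums satisfy the bound in (C2) with $\epsilon=C\sqrt{K/N}$.

The proof of Lemma 2 needs only this bound and the boundedness of the functions. With $\gamma=1/8$, it shows that with probability at least $0.95$, all the sums satisfy
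$$
\big|\|d\|_n^2-\|d\|^2\big|\le\|d\|^2/4+\zeta,\qquad|\langle\psi,d\rangle_n-\langle\psi,d\rangle|\le\|d\|^2/8+\zeta ,
$$
for $\psi\in\{U,\alpha\}$, where $\zeta=CK/N$.

Let $(\hat f_0,\ldots,\hat f_M)$ minimize $\|Y-\sum_mh_m\|_n^2$ over the product of the models, and put $\hat d_m=f_m-\hat f_m$. Then $\|\hat d\|_n^2\le2|\langle U,\hat d\rangle_n|$. The two bounds above give $\|\hat d\|^2\le6\zeta$ and $\|\hat d\|_n^2\le9\zeta$. The first two assertions follow from (2) and boundedness.

Let $w$ be the centered vector of least norm such that, for every tuple,
$$
|\langle w,d\rangle_n-\langle\phi,d_0\rangle|\le\|d\|_n^2+2\zeta .
$$
Set $w=0$ if there is no such vector. By (C4), $\langle\alpha,d\rangle=\langle\phi,d_0\rangle$. On the event above, the centered values of $\alpha$ are therefore feasible, and $\|w\|_n\le A$. For $\hat\theta=\langle\phi,\hat f_0\rangle+\langle w,Y-\hat\mu\rangle_n$, we obtain
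$$
|\hat\theta-\theta_0-\langle w,U\rangle_n|\le11\zeta .
$$
The weights depend on the sample only through the covariates. A conditional application of Chebyshev's inequality bounds $|\langle w,U\rangle_n|$ by $C/\sqrt N$, outside a further event of probability $0.05$. Proposition 1 follows. ∎
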